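# Sharp run-length thresholds for the double Metropolis–Hastings and adaptive exchange samplers in the sparse two-star model

Claude

*Autonomous unpublished manuscript*

The double Metropolis–Hastings (DMH) sampler replaces an exact auxiliary network by $\Pi$ Gibbs sweeps started at the data. We ask what it estimates, as a function of $\Pi$. We consider the edge and two-star model, a uniform prior with nonnegative two-star parameter, and an observed network on $n$ nodes with bounded mean degree and overdispersed degrees of bounded variance. The posterior of the two-star parameter concentrates at $(\log n)/n$. For coordinatewise Gaussian proposals, and under a condition on the maximum degree, the DMH output instead concentrates at an explicit function of $n$ and $\Pi$ that does not involve the data. The two agree to first order if and only if $\log\Pi\ge(2/27-o(1))n^2\log n$, which requires more sweeps than there are networks. The adaptive exchange algorithm has the same lower bound when it is started empty with a fixed number of auxiliary points near the posterior. Below that run length, the distribution targeted by its collected networks is asymptotically singular to the posterior. The constant is sharp for one auxiliary point.

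**AMS 2000 subject classifications:** Primary 65C05; secondary 05C80, 60J10.

**Keywords and phrases:** Adaptive exchange algorithm, Double Metropolis–Hastings sampler, Exponential random graph model, Metastability.

## 1. INTRODUCTION

An exponential random graph model (ERGM) describes a network through counts of small configurations. For an undirected network $x$ with degrees $d_1,\dots,d_n$, let $S_1(x)=\frac12\sum_i d_i$ be the edge count and $S_2(x)=\sum_i\binom{d_i}{2}$ the two-star count. The simplest ERGM with dependent edges is

$$f(x|\theta)=\frac{\psi(x|\theta)}{\kappa(\theta)},\qquad \psi(x|\theta)=\exp\{\theta_1S_1(x)+\theta_2S_2(x)\}.\tag{1}$$

The exchange algorithm [21] samples the posterior without evaluating $\kappa(\theta)$, but it needs exact draws from (1). The DMH sampler ([16]; [6]) substitutes a short Markov chain started at the observed network. The adaptive exchange (AEX) algorithm ([14]; [17]) resamples from one long auxiliary chain.

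Jin, Yuan and Liang [14] fitted (1) to the Florentine business network with both methods. With $\Pi=1,20,200$ and $1000$ sweeps, DMH estimated $\theta_2$ as $0.198$, $0.144$, $0.133$ and $0.129$, while AEX gave $0.114$. They suggested that the run length of DMH may have to grow exponentially with the network size, and that the run length of AEX need not grow quickly. Their experiment raises two questions. Which function of $\Pi$ is the DMH estimate following? Does AEX avoid the cost of following it to its limit?

Earlier theory does not answer them. The perturbation bounds of [8] and [2] depend on ergodicity constants of the chains involved, and the AEX convergence theorems ([14]; [17]) keep the data fixed. The choice of $\Pi$ remains a practical difficulty [12]. Schweinberger [22] related the instability of (1) to degeneracy. For dense ERGMs, mixing takes time $e^{\Omega(n)}$ at low temperature [4], although a well initialized chain can mix quickly within its phase [5]. A lower bound exponential in $n$ is also known for two-star models with a fixed edge count [9]. For sparse networks, Annibale and Courtney [3] used methods of statistical physics to find condensation on a node of high degree, and pointed to the scale $(\log n)/n$. Liu, Liu and Lu [19] treat the equilibrium of sparse models with a two-star penalty. These network results concern a given parameter value, and do not identify the output of a posterior sampler.

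We answer both questions for large sparse networks with overdispersed degrees, under the uniform prior of Section 2. Theorem 3.1 gives the DMH estimate of $\theta_2$ to first order for every sequence $\Pi\ge1$, assuming coordinatewise proposals and a bound on the maximum degree. For polynomial $\Pi$, the estimate is too large by a factor $n^{1-o(1)}$. It becomes correct at $\log\Pi\sim\frac2{27}n^2\log n$. Theorem 4.1 shows that AEX, started empty with auxiliary points near the posterior, needs at least as long. Both run lengths eventually exceed the number $2^{\binom n2}$ of terms in $\kappa(\theta)$.

Section 2 introduces the setting and computes the energy barrier behind the constant $2/27$. Sections 3 and 4 treat DMH and AEX, and Section 5 discusses the scope of the results. Proofs are collected in the appendices.

## 2. THE SPARSE TWO-STAR MODEL, ITS POSTERIOR AND ITS ENERGY BARRIER

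Write $L=\log n$ and $M=\binom n2$. Let $\varnothing$ and $K$ be the empty and complete networks, and let $\Delta(x)$ be the maximum degree of $x$. Limits are taken as $n\to\infty$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

**Data and prior.** With the usual offset for sparse networks [15], we put $\theta_1=a-L$ and $\theta_2=\beta$, and from now on write $\theta=(a,\beta)$. As in [14], the prior is uniform on a rectangle with nonnegative two-star parameter, here a fixed rectangle $\Theta=[-A,A]\times[0,B]$. The observed networks $y=y_n$ form a deterministic sequence, and are not assumed to be drawn from (1). They satisfy the following condition.

$(A_1)$ $\;2S_1(y)/n\to\lambda$ and $S_2(y)/n\to\lambda^2/2+\delta$, where $|\log\lambda|<A$ and $0<\delta<\infty$.

Thus the limiting variance of the degrees exceeds their mean by $2\delta$. This is the feature that a positive two-star term is meant to capture. Condition $(A_1)$ implies $\Delta(y)=O(\sqrt n)$. Put $a^*=\log(2S_1(y)/n)$ and $r_n=L^{2/3}/\sqrt n$. The following proposition is our benchmark.

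**Proposition 2.1.** *Assume $(A_1)$. For every $\varepsilon>0$,*

$$\pi\big(|a-a^*|\le r_n,\ |n\beta/L-1|\le\varepsilon\ \big|\ y\big)\to1 .$$

**Gibbs sweeps.** A sweep updates every dyad once, in an arbitrary fixed order. The dyad $\{i,j\}$ is made an edge with odds

$$(e^a/n)\,e^{\beta(d_i+d_j)},\tag{2}$$

where the degrees exclude that dyad.

**Energy barrier.** Let $\varphi_b(u)=bu^2-u$ and $H_b(x)=n^{-1}\sum_i\varphi_b(d_i/n)$. When $\beta=bL/n$,

$$\log\psi(x|\theta)=\tfrac12n^2L\,H_b(x)+(a-\beta)S_1(x).\tag{3}$$

Define

$$\gamma(b)=\frac{(2-b)^2(5b-1)}{54\,b^2},\qquad 1\le b\le2.\tag{4}$$

This function decreases strictly from $\gamma(1)=2/27$ to $\gamma(2)=0$. We extend its inverse by $\gamma^{-1}(g)=1$ for $2/27\le g\le\infty$. A nonempty family of networks is called *decreasing* if it is closed under deletion of edges.

**Lemma 2.1.** *Fix $b\in[1,2)$.*

*(i) Let $\varnothing=x_0\subset x_1\subset\dots\subset x_M=K$ be obtained by adding the dyads in lexicographic order. Then $H_b(x_j)\ge-2\gamma(b)-O(1/n)$ for all $j$.*

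*(ii) There is a decreasing family $\Omega_b$, not containing $K$, on which $H_b\le0$. If $x\in\Omega_b$ and adding one edge takes $x$ out of $\Omega_b$, then $H_b(x)\le-2\gamma(b)+O(1/n)$.*

Barriers of this kind are known to govern Ising dynamics at low temperature; see, e.g., [20]. The networks in (i) are the quasi-stars of Ahlswede and Katona [1], who maximized $S_2$ for a given edge count. Their maximizers are not nested, and at $b=1$ their theorem gives only the smaller barrier $(2-\sqrt2)/8$. To obtain $2/27$, we apply the shifting technique [10] and locate the barrier at the appearance of one particular dyad.

## 3. DOUBLE METROPOLIS–HASTINGS SAMPLER

### 3.1 The algorithm

We use Gibbs sweeps for the auxiliary network, as in [14], and coordinatewise Gaussian proposals, as in [6, Section 4.3]. One iteration consists of the following steps.

1. (Proposal) Choose $k\in\{1,2\}$ uniformly, and obtain $\theta'$ by adding $h\sim N(0,\sigma_k^2)$ to the $k$th coordinate of $\theta$. Reject if $\theta'\notin\Theta$.
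2. (Auxiliary network) Obtain $X$ from $y$ by $\Pi$ sweeps at $\theta'$.
3. (Exchange) Accept $\theta'$ with probability $\min\{1,\exp[h(S_k(y)-S_k(X))]\}$.

For fixed $n$, the probability in step 3 is bounded below. The two-step kernel therefore satisfies Doeblin's condition, and the chain converges to a unique stationary distribution $\nu_\Pi$. Both $\Pi$ and the step sizes may depend on $n$, subject to the following condition.

$(A_2)$ $\;\sigma_k=O(1)$ and $n\sigma_k\to\infty$ for $k=1,2$.

### 3.2 The stationary distribution

Let $\ell=\log(n\Pi)$, and define

$$\tau=\tau_n(\Pi)=\begin{cases}\dfrac{(\log\ell)^2}{2\ell},&\ell\le nL/4,\\[3mm] \gamma^{-1}\!\Big(\dfrac{\ell}{n^2L}\Big)\dfrac Ln,&\ell>nL/4.\end{cases}\tag{5}$$

Always $\tau\ge L/n$, and $\tau\ge2L/n$ in the first case. Lemma 3.1 identifies $\tau$ as the two-star parameter at which $\Pi$ sweeps begin to detect degeneracy.

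**Lemma 3.1.** *Fix $\varepsilon,\zeta\in(0,1)$. Let $X$ be obtained from $y$ by $\Pi\ge1$ sweeps at a parameter $(a,\beta)\in\Theta$, which may depend on $n$.*

*(i) If $\beta\le(1-\varepsilon)\tau$ and $\beta\Delta(y)\to0$, then $P\{S_2(X)>(e^{2a}/2+\zeta)n\}\to0$.*

*(ii) If $\beta\ge(1+\varepsilon)\tau$, then $P\{S_2(X)<n^2/10\}\le n^{-3}$ for large $n$.*

**Theorem 3.1.** *Assume $(A_1)$ and $(A_2)$, and let $\Pi=\Pi_n\ge1$ be arbitrary.*

*(i) If $\tau_n(\Pi)\Delta(y)\to0$, then $\beta/\tau_n(\Pi)\to1$ in probability under $\nu_\Pi$.*

*(ii) With no further condition on $\Delta(y)$, we have $n\beta/\log n\to1$ in probability under $\nu_\Pi$ if and only if*

$$\liminf_{n\to\infty}\frac{\log\Pi}{n^2\log n}\ge\frac2{27}.$$

The condition in (i) holds for every $\Pi$ if $\Delta(y)=o(\log n/(\log\log n)^2)$. It follows from $(A_1)$ alone if $\log\Pi\ge n^{1/2+c}$. Table 1 evaluates (5).

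*Table 1. Location of the DMH estimate of the two-star parameter*

| Number of sweeps | $\tau_n(\Pi)$ to first order |
|---|---|
| $\Pi\sim n^s$, $\;s\ge0$ | $(\log\log n)^2/\{2(1+s)\log n\}$ |
| $\log\Pi\sim n^s$, $\;0<s\le1$ | $s^2(\log n)^2/(2n^s)$ |
| $\frac14n\log n\le\log\Pi=o(n^2\log n)$ | $2(\log n)/n$ |
| $\log\Pi\sim\gamma(b)n^2\log n$, $\;1<b<2$ | $b(\log n)/n$ |
| $\log\Pi\ge\frac2{27}n^2\log n$ | $(\log n)/n$ |

Three features deserve comment.

- The estimate does not depend on $\lambda$ or $\delta$ to first order. It records the length of the inner chain.
- Multiplying $\Pi$ by a constant leaves $\tau$ unchanged to first order. Stability of the estimate under a tenfold increase of $\Pi$ is therefore no evidence of accuracy.
- In the first two rows, the auxiliary chain escapes by growing a single node of high degree. Below $2(\log n)/n$, a positive fraction of all dyads must be filled before it can escape. This produces a long plateau, on which the estimate is twice the correct value.

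### 3.3 An inversion step

Snijders [23] proposed replacing a network by its complement $\bar x$ in order to move between modes. For model (1),

$$\log\frac{\psi(\bar x|\theta)}{\psi(x|\theta)}=\{a-L+(n-2)\beta\}\{M-2S_1(x)\}.\tag{6}$$

Here one such move does the work of all the missing sweeps, to first order.

**Theorem 3.2.** *Assume $(A_1)$ and $(A_2)$. In step 2, use one sweep, and then replace $X$ by $\bar X$ with probability $\min\{1,\psi(\bar X|\theta')/\psi(X|\theta')\}$. Under the resulting stationary distribution, $n\beta/\log n\to1$ in probability.*

## 4. ADAPTIVE EXCHANGE ALGORITHM

### 4.1 The algorithm

AEX runs stochastic approximation Monte Carlo [18] on auxiliary points $\theta^{(i)}=(a^{(i)},\beta^{(i)})$, $1\le i\le m$. Its auxiliary chain carries a network $z_t$, an index $J_t$ and log-weights $\xi_t^{(i)}$. With the choices made in [14], iteration $t$ is as follows.

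1. (Sampling) Toss a fair coin. On heads, update the network by one sweep at the current auxiliary point. On tails, propose an index $j$ from $T(\cdot|i)$, where $i=J_{t-1}$, and accept it with probability
$$\min\left\{1,\ e^{\xi_{t-1}^{(i)}-\xi_{t-1}^{(j)}}\,\frac{\psi(z_{t-1}|\theta^{(j)})\,T(i|j)}{\psi(z_{t-1}|\theta^{(i)})\,T(j|i)}\right\}.\tag{7}$$
2. (Weights) Set $\xi_t^{(i)}=\xi_{t-1}^{(i)}+\alpha_t\{I(J_t=i)-1/m\}$ for all $i$, where $\alpha_t=t_0/\max(t_0,t)$.

After $N$ iterations, put

$$\hat\kappa_N(\theta)=\sum_{t=1}^N e^{\xi_t^{(J_t)}}\frac{\psi(z_t|\theta)}{\psi(z_t|\theta^{(J_t)})}.\tag{8}$$

The target chain makes exchange moves, resampling $z_t$ with probability proportional to the $t$th term of $\hat\kappa_N(\theta')$. The resampling law has the form $w(x)\psi(x|\theta')/\hat\kappa_N(\theta')$, with $w$ free of $\theta'$. Given the collection, the target kernel is thus an exact exchange kernel, reversible with respect to

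$$\hat\pi_N(\theta)\propto\psi(y|\theta)/\hat\kappa_N(\theta),\qquad\theta\in\Theta.$$

This is the posterior for a Monte Carlo likelihood in the sense of Geyer and Thompson [11].

### 4.2 The required number of iterations

We place the auxiliary points near the true posterior.

$(A_3)$ The numbers $m$ and $t_0$ and the matrix $T$ are fixed, and $T$ has positive entries. For every $i$, $|a^{(i)}-a^*|\le r_n$ and $n\beta^{(i)}/L\to1$. The chain starts with $z_0=\varnothing$ and $\xi_0=0$.

By Proposition 2.1, such points can be chosen so that their convex hull carries posterior mass $1-o(1)$, which is the coverage recommended in [14].

**Theorem 4.1.** *Assume $(A_1)$ and $(A_3)$, and fix $\varepsilon\in(0,2/27)$.*

*(i) If $\log N\le(2/27-\varepsilon)n^2\log n$, there is an $\eta>0$ such that*

$$\hat\pi_N\big(|a-a^*|\le r_n,\ \beta\le(1+\eta)L/n\big)\to0$$

*in probability. Hence $\|\hat\pi_N-\pi(\cdot|y)\|_{TV}\to1$ in probability.*

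*(ii) If $m=1$ and $\log N\ge(2/27+\varepsilon)n^2\log n$, then $\|\hat\pi_N-\pi(\cdot|y)\|_{TV}\to0$ in probability.*

## 5. DISCUSSION

For the networks considered here, the likelihood increases in the two-star parameter until nearly complete networks begin to contribute to $\kappa(\theta)$. The posterior is therefore located by networks that bear no resemblance to the data. An auxiliary chain that stays near the data misses this information. The difficulty belongs to the samplers: for $\beta\ge0$, model (1) is a ferromagnetic Ising model with a uniform field, so $\kappa(\theta)$ can be approximated in polynomial time [13].

The results are asymptotic, and we do not claim that (5) is numerically accurate for the 16 Florentine families. The DMH theorems concern the two-star marginal under coordinatewise proposals. Theorem 4.1 concerns the distribution targeted by a given collection, and does not cover auxiliary points far from the posterior. Such points might lead the auxiliary chain around the barrier.

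## APPENDIX A

Throughout the appendices, $a$ is bounded, $\beta\ge0$, and $n$ is large. We call $\psi(x|\theta)$ the weight of $x$, and write $\mu_{\mathcal D,\theta}$ for $f(\cdot|\theta)$ conditioned on a decreasing family $\mathcal D$. Since $\varnothing$ has weight one, $\mu_{\mathcal D,\theta}(x)\le\psi(x|\theta)$.

**Couplings.** We drive all Gibbs samplers by the same uniform variables. By (2), the state is then increasing in the initial network, in $a$ and in $\beta$. In particular, the chain started at $\varnothing$ is stochastically increasing in the number of sweeps.

The *restricted chain* starts from $\mu_{\mathcal D,\theta}$ and refuses any addition of an edge that would leave $\mathcal D$. It is the Gibbs sampler for $\mu_{\mathcal D,\theta}$, so it is stationary. Until its first refusal, it contains every chain started at $\varnothing$ whose parameters are at most $\theta$. For $\mathcal D=\Omega_b$ and $\beta\le bL/n$, Lemma 2.1(ii), equation (3) and a union bound over $M\Pi$ updates and $2^M$ networks give

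$$P(\text{a refusal in }\Pi\text{ sweeps})\le\Pi\exp\{-(\gamma(b)-o(1))n^2L\}.\tag{9}$$

**Lemma A.1.** *Fix $\eta\in(0,1)$ and $\zeta>0$. Let $k\to\infty$ with $k\le n$ and $\beta k\le(1-\eta)\log k$. Let $\mathcal D$ be a decreasing family on which $\Delta\le k$, and put $\mu=\mu_{\mathcal D,\theta}$. Then, for every node $i$ and $1\le d\le k$,*

$$\mu(d_i=d)\le\frac{(2e^a)^de^{\beta d^2/2}}{d!}+e^{-nk^\eta}\le\Big(\frac C{\sqrt d}\Big)^d+e^{-nk^\eta}.\tag{10}$$

*Moreover, $E_\mu S_2\le(e^{2a}/2+o(1))n$ and $\mu\{S_2>(e^{2a}/2+\zeta)n\}\le e^{-cn(\log k)/k}$. All bounds are uniform in $\beta$ and $\mathcal D$.*

*Proof.* Put $\rho=k^{-\eta}$. By convexity, $e^{\beta d}\le1+\rho d$ for $0\le d\le k$.

Pairing half-edges shows that at most $(2j-1)!!/\prod_i d_i!\le j^j/\prod_i d_i!$ networks have a given degree sequence with sum $2j$. Their total weight is at most

$$\Big(\frac{e^{a+2}j}{n}\Big)^j\prod_{i:\,d_i>0}\Big\{\frac1{d_i}\Big(\frac1{d_i}+\rho\Big)\Big\}^{d_i/2}\le\Big\{\frac{e^{a+2}}2\Big(\frac n{2j}+\rho\Big)\Big\}^j .$$

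Here we used $d!\ge(d/e)^d$, and then the arithmetic–geometric mean inequality twice, with weights $d_i/(2j)$. If $2j>n/\rho$, the bound is at most $(e^{a+2}\rho)^j$, and there are at most $2^{2j+n}\le8^j$ degree sequences. Hence $\mu(2S_1>n/\rho)\le e^{-n/\rho}$.

Condition on the network $x'$ spanned by the nodes other than $i$. If $2S_1(x')\le n/\rho$, then $W=n^{-1}\sum_{j\ne i}e^{\beta d_j(x')}\le2$. Relative to leaving $i$ isolated, the neighborhoods of size $d$ have total weight at most $e^{\beta d^2/2}(e^aW)^d/d!$. This proves the first inequality in (10). The second follows from $e^{\beta d}\le1+d$.

By (10), $E_\mu e^{d_i}\le C$. Since $\beta\to0$, Jensen's inequality gives $E_\mu e^{4\beta d_i}\le C^{4\beta}=1+o(1)$. Deleting two specified edges $\{i,j\}$ and $\{i,l\}$ is an injection into $\mathcal D$. By (2) and Hölder's inequality, both are present with probability at most

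$$(e^a/n)^2E_\mu e^{\beta(2d_i+d_j+d_l+1)}\le(1+o(1))e^{2a}/n^2 .$$

Summing over two-stars gives the bound on $E_\mu S_2$.

Finally, let $t=\eta(\log k)/(2k)$. The mean bound, with $\eta/2$ in place of $\eta$, holds for all two-star parameters in $[\beta,\beta+t]$. Integrating it gives $\log E_\mu e^{tS_2}\le t(e^{2a}/2+o(1))n$, and Markov's inequality gives the tail bound. □

**Lemma A.2.** *Fix $0<b'<b<2$ and $\zeta>0$. Let $\mathcal D$ be a decreasing family on which $H_b\le0$, let $\beta\le b'L/n$, and put $\mu=\mu_{\mathcal D,\theta}$. Then*

$$E_\mu S_2\le(e^{2a}/2+o(1))n,\qquad\mu\{S_2>(e^{2a}/2+\zeta)n\}\le e^{-c\sqrt nL}.$$

*Proof.* On $\mathcal D$ we have $b\sum_id_i^2\le2nS_1$, so $\log\psi\le\{a-(1-b'/b)L\}S_1$. Thus $\mu(S_1>un^2)\le e^{-cn^2L}$ for each fixed $u>0$.

Suppose that $S_1(x)\le un^2$ and $d_i=d>n/4$. The weight of $x$, divided by its weight after the edges at $i$ are deleted, is at most

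$$\exp\{d(a-L)+\beta d^2/2+2\beta un^2\}\le\exp\{-(1-b'/2)nL/4+4unL+O(n)\}.$$

The deletion map is at most $2^n$-to-one. Taking $u$ small gives $\mu(\Delta>n/4)\le e^{-cnL}$.

Apply Lemma A.1 to $\mathcal D\cap\{\Delta\le k\}$, with $k=\lfloor n/4\rfloor$ and $\eta=1/3$. This gives the mean bound and, by (10), $\mu(\Delta>\sqrt n)\le e^{-c\sqrt nL}$. A second application, with $k=\lfloor\sqrt n\rfloor$, gives the tail bound. □

The next lemma treats a sweep as a product of orthogonal projections, as in [7].

**Lemma A.3.** *Let $Q$ be the transition operator of one sweep at $\theta$, and let $x_0,\dots,x_M$ be the path of Lemma 2.1(i). For every increasing function $F$,*

$$Q^\Pi F(K)-Q^\Pi F(\varnothing)\le n^3\left\{\frac{\operatorname{Var}_\theta F}{\Pi\min_jf(x_j|\theta)}\right\}^{1/2}.$$

*Proof.* Norms are taken in $L^2(f(\cdot|\theta))$. By telescoping, there is a $t<\Pi$ such that $G=Q^tF$ satisfies

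$$D:=\|G\|^2-\|QG\|^2\le\operatorname{Var}_\theta F/\Pi .$$

Write $Q=Q_M\cdots Q_1$, where each $Q_i$ is the projection that averages over one dyad. Set $G_0=G$ and $G_i=Q_iG_{i-1}$, so that $\sum_i\|G_i-G_{i-1}\|^2=D$. Since $G_i$ lies in the range of $Q_i$,

$$\|G-Q_iG\|^2\le\|G-G_i\|^2\le MD .$$

If $x_{j-1}$ and $x_j$ differ in the $i$th dyad, they contribute at least $\frac12\min_lf(x_l|\theta)\{G(x_j)-G(x_{j-1})\}^2$ to the left side. Summing the increments along the path, and using $M\sqrt{2M}\le n^3$, bounds $G(K)-G(\varnothing)$ as stated. Finally, $Q^tF$ is increasing, so $Q^tF(K)-Q^tF(\varnothing)$ is its oscillation, which cannot increase with $t$. □

## APPENDIX B

***Proof of Proposition 2.1.*** At $\beta=0$ the edges are independent, and

$$\log f(y|a,0)=(a-L)S_1(y)-e^an/2+O(1).$$

Put $f^*=f(y|a^*,0)=e^{-O(nL)}$. Then $f(y|a,0)\le Cf^*e^{-cn(a-a^*)^2}$. The partial derivatives of the log-likelihood are bounded by $n^3$, so $\int_\Theta f(y|\theta)\,d\theta\ge cn^{-6}f^*$.

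For $\beta\ge(1+\varepsilon)L/n$, we have $f(y|\theta)\le\psi(y|\theta)/\psi(K|\theta)\le e^{-cn^2L}$. For $\beta\le2L/n$ and $|a-a^*|>r_n$, the inequality $\kappa(a,\beta)\ge\kappa(a,0)$ gives $f(y|\theta)\le f^*\exp(CL-cL^{4/3})$. Both regions have vanishing posterior mass.

Since $H_1\le0$ for every network, Lemma A.2 applies to the unconditioned model with $b=1$. For $|a-a^*|\le r_n$ and $\beta\le(1-\varepsilon/2)L/n$, it gives

$$\partial_\beta\log f(y|\theta)=S_2(y)-E_\theta S_2\ge\delta n/2 .$$

Translating the region $\{|a-a^*|\le r_n,\ \beta\le(1-\varepsilon)L/n\}$ upward by $\varepsilon L/(2n)$ therefore multiplies its posterior mass by at least $n^{\varepsilon\delta/4}$. So that mass tends to zero. □

***Proof of Lemma 2.1.*** Write $\varphi=\varphi_b$, and put

$$s=\frac{2-b}{3b},\qquad t=\frac{1+b}{3b}.$$

Then $0<s<t<1$ and $s+t=1/b$, so $\varphi(s)=\varphi(t)=s(bs-1)<0$.

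(i) When $un$ nodes have been joined to all others, and one more is partly joined, $H_b=V(u)+O(1/n)$, where $V(u)=u\varphi(1)+(1-u)\varphi(u)$. As $V'(u)=(1-u)\{b(1+3u)-2\}$, the minimum of $V$ on $[0,1]$ is

$$V(s)=s(b-1)+(1-s)s(bs-1)=-2\gamma(b).\tag{11}$$

(ii) For $i<j$, the $(i,j)$-shift replaces the pair of edge indicators $(x_{vi},x_{vj})$ by their maximum and minimum, for every $v\notin\{i,j\}$. It preserves inclusion between networks and preserves $S_1$. It does not decrease $S_2$, because it keeps $d_i+d_j$ and the other degrees fixed and does not decrease $\max(d_i,d_j)$.

A shift that changes a network decreases $\sum_vv\,d_v$. Hence a fixed, sufficiently long cyclic composition $x\mapsto x^\circ$ of the shifts sends every network to one fixed by all shifts. If $\{i,j\}$ is an edge of $x^\circ$ with $i<j$, then so is every $\{i',j'\}$ with $i'\le i$, $j'\le j$ and $i'\ne j'$. Also, $H_b(x)\le H_b(x^\circ)$.

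Let $p=\lceil sn\rceil$ and $q=\lfloor tn\rfloor$, and define

$$\Omega_b=\{x:\{p,q\}\text{ is not an edge of }x^\circ\}.$$

This family is decreasing and excludes $K$. Split the nodes into $I_1=\{i<p\}$, $I_2=\{p\le i\le q\}$ and $I_3=\{i>q\}$. Let $x\in\Omega_b$; below, all degrees refer to $x^\circ$. Every node outside $I_1$ has degree less than $q$, and every node of $I_3$ has all its neighbors in $I_1$.

If $i\notin I_1$ has $u_in$ neighbors in $I_1$, then $u_i\le s$ and $u_i\le d_i/n\le t$. By convexity,

$$\varphi(d_i/n)\le\max\{\varphi(u_i),\varphi(t)\}\le u_i(bs-1).$$

If $i\in I_1$ has $v_in$ neighbors outside $I_1$, then

$$\varphi(d_i/n)\le\{b\min(1,v_i+s)-1\}_+\le v_i\,\frac{b-1}{1-s}.$$

Since $\sum u_i=\sum v_i$, and $(b-1)/(1-s)+bs-1<0$ by (11), we obtain $H_b(x)\le0$.

Now suppose that adding an edge $e$ takes $x$ out of $\Omega_b$. The network $(x+e)^\circ$ contains $x^\circ$ and has one more edge, which must be $\{p,q\}$. So in $x^\circ$ each node of $I_1$ is joined to all other nodes of $I_1\cup I_2$. The following bounds hold up to errors $O(1/n)$.

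- A node of $I_2$ has $d_i/n\in[s,t]$, so $\varphi(d_i/n)\le\varphi(s)$.
- A node of $I_1$ with $vn$ neighbors in $I_3$ has $\varphi(d_i/n)\le\varphi(t)+v\{b(1+t)-1\}$, with equality at $v=1-t$.
- A node of $I_3$ with degree $un$ has $\varphi(u)\le u(bs-1)$, with equality at $u=s$.

The sum of these bounds is affine in the number of edges between $I_1$ and $I_3$. Its slope is a positive multiple of $b(1+t+s)-2=b-1\ge0$. It is therefore largest when all these edges are present, and then it gives $H_b(x)\le V(s)+O(1/n)$. □

***Proof of Lemma 3.1.*** Passing to subsequences, we may assume either that $\ell\le nL/4$ (Case 1), or that $\ell>nL/4$ and $\ell/(n^2L)\to g\in[0,\infty]$ (Case 2). In Case 2, $n\tau/L\to\gamma^{-1}(g)$.

**Part (i).** Let $X'$ be the chain started at $\varnothing$ with parameter $(a+2\beta\Delta(y),\beta)$. As long as $X\subset y\cup X'$, the odds (2) for $X$ are at most those for $X'$. By induction this inclusion always holds, and $X\subset X'$ after the first sweep. Since $\beta\Delta(y)\to0$, it suffices to treat a chain started at $\varnothing$. By monotonicity, we may then take $\beta=(1-\varepsilon)\tau$.

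*Case 1.* Let $k=\lfloor2\ell/\log\ell\rfloor\le n/2$ and $\mathcal D=\{\Delta\le k\}$. Then

$$\beta k\le(1-\varepsilon/2)\log k,\qquad\beta k^2/2\le(1-\varepsilon)\ell,\qquad\log k!\sim2\ell .$$

By (10), $\mu_{\mathcal D,\theta}(d_i=k)\le e^{-(1+\varepsilon-o(1))\ell}$. A refusal requires an endpoint of degree $k$, and the odds of any addition are at most $e^ak^2/n$. The probability of a refusal in $\Pi$ sweeps is thus at most

$$Cn\Pi k^2e^{-(1+\varepsilon-o(1))\ell}\to0 .$$

The tail bound of Lemma A.1, applied to the restricted chain, gives the claim.

*Case 2.* If $g\ge2/27$, compare with the stationary unrestricted chain and use Lemma A.2 with $b=1$. Otherwise choose $b\ge1$ and $b'$ with $(1-\varepsilon)\gamma^{-1}(g)<b'<b<\gamma^{-1}(g)$. Then $\gamma(b)>g$, so the probability in (9) tends to zero. Apply Lemma A.2 to $\Omega_b$.

**Part (ii).** By monotonicity, we may start at $\varnothing$ and take $\beta=(1+\varepsilon)\tau$.

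*Case 1.* Here $\beta\to0$, $\beta\ge2(1+\varepsilon)L/n$, and $\Lambda:=\log(1/\beta)\sim\log\ell$. Choose $\lceil n/L\rceil$ centers, and call the other $n'\sim n$ nodes leaves. For each center, run a *star chain* on its $n'$ dyads to the leaves. It starts empty and uses odds $(e^a/n)e^{\beta d}$, where $d$ counts the other edges of that star. The star chains are independent, and all are contained in $X$. It suffices that one of them ends with at least $n/2$ edges.

Consider the first sweep of one star chain. Put $u=\varepsilon/10$ and $J=\lfloor(1-2u)n'\rfloor\ge n/2$. In the order of updating, mark off consecutive blocks of dyads of lengths

$$l_j=\big\lceil u\beta n'/(1+\beta j)^2\big\rceil,\qquad0\le j<J .$$

They fit, because $\sum_jl_j\le J+u(1+\beta)n'\le n'$. If every earlier block has produced an edge, the odds in block $j$ are at least $o_j=e^{a+\beta j}/n$. That block then produces an edge with probability at least $1-(1+o_j)^{-l_j}\ge l_jo_j/(1+l_jo_j)$. So the probability $p$ of obtaining at least $J$ edges satisfies

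$$-\log p\le\sum_{j\ge0}\log\{1+C(1+\beta j)^2e^{\Lambda-\beta j}\}\le(1+o(1))\frac{\Lambda^2}{2\beta}=\frac{(1+o(1))\,\ell}{1+\varepsilon}.\tag{12}$$

Indeed, a term with $\beta j\le2\Lambda$ is at most $(\Lambda-\beta j)_++O(\log\Lambda)$, and the remaining terms sum to $O(1/\beta)$.

From a state with at least $J$ edges, the next sweep fails to fill the star with probability at most $Cn^2e^{-\beta(J-1)}\le Cn^{-\varepsilon}$. Hence a given pair of sweeps sends the empty star, and so every star, to the full star with probability at least $p/2$.

In equilibrium, the full star has probability tending to one. To see this, note that relative to it the stars with $j$ missing edges have total weight

$$\binom{n'}j(ne^{-a})^je^{-\beta j(2n'-j-1)/2}.$$

This is at most $(Cn^{-\varepsilon})^j$ for $j\le\varepsilon n/4$, and at most $2^n(Cn^{-\varepsilon/2})^j$ for larger $j$. By monotonicity, a star chain started full is therefore full at any given later time with probability at least $1/2$.

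For $\Pi\ge2$, condition on the first of $\lfloor\Pi/2\rfloor$ disjoint pairs of sweeps that fills the star. This shows that the star ends with at least $n/2$ edges with probability at least $c\min(1,\Pi p)$. The same bound holds for $\Pi=1$, by the definition of $p$. Since $n\Pi=e^\ell$ and $\ell\ge L$, (12) shows that all the stars fail with probability at most

$$\exp\{-c(n/L)\min(1,\Pi p)\}\le\exp(-n^{\varepsilon/4}).$$

*Case 2.* If $g=0$, then $\tau\sim2L/n$. Apply Case 1 with $\lfloor e^{nL/4}/n\rfloor\le\Pi$ sweeps and with $\varepsilon/2$, and use monotonicity in the number of sweeps.

If $g>0$, choose $b<2$ with $\gamma^{-1}(g)<b<(1+\varepsilon)\gamma^{-1}(g)$, and lower $\beta$ to $bL/n$. Then $b>1$ and $\gamma(b)<g$. Let $F=I(S_2\ge n^2/10)$. The networks with $F=0$ have total weight

$$Z_0\le e^{\beta n^2/10}(1+e^a/n)^M=e^{O(nL)},$$

whereas $\kappa(\theta)\ge\psi(K|\theta)\ge e^{cn^2L}$. We have $\operatorname{Var}_\theta F\le Z_0/\kappa(\theta)$ and $Q^\Pi F(K)\ge1-Z_0/\kappa(\theta)$. Lemmas A.3 and 2.1(i) now give

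$$1-Q^\Pi F(\varnothing)\le\frac{Z_0}{\kappa(\theta)}+n^3\left\{\frac{Z_0\,e^{(\gamma(b)+o(1))n^2L}}{\Pi}\right\}^{1/2}\le e^{-cn^2L}.\qquad\square$$

***Proof of Theorem 3.1.*** (i) Fix $\varepsilon\in(0,1/2)$. Choose $\eta>0$ with $e^{4\eta}\lambda^2<\lambda^2+\delta$ and $\log\lambda+2\eta<A$, and put $a_1=\log\lambda+\eta$. The auxiliary network at $(a,\beta)$ has the following properties, uniformly over the stated ranges.

- **(F1)** If $a\ge a_1$, then $S_1(X)\ge S_1(y)+cn$ with probability $1-o(1)$.
- **(F2)** If $a\le a_1+\eta$ and $\beta\le(1-\varepsilon)\tau$, then $S_2(X)\le S_2(y)-cn$ with probability $1-o(1)$.
- **(F3)** If $\beta\ge(1+\varepsilon)\tau$, then $S_2(X)\ge S_2(y)+cn$ with probability at least $1-n^{-3}$.

Property (F1) holds because the last sweep dominates independent edges with odds $e^a/n$. The other two follow from Lemma 3.1.

On each of these events, a step $h$ in the relevant coordinate is accepted surely in one direction, and with probability at most $e^{-cn|h|}$ in the other. Note that $E(|h|e^{-cn|h|})\le C/(n^2\sigma_k)$. Under $\nu_\Pi$, the expected increase of a bounded function in one iteration equals its expected decrease. We apply this to three functions.

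First take $(a-a_1)_+$. By (F1), its expected increase is at most $C/(n^2\sigma_1)+o(\sigma_1)=o(\sigma_1)$. From a state with $a\ge a_1+\eta$, the steps $h\in[-\eta,0]$ give an expected decrease of at least $c\sigma_1$. Hence

$$\nu_\Pi(a\ge a_1+\eta)\to0.\tag{13}$$

Next take $((1-\varepsilon)\tau-\beta)_+$, and let $s=\min(\sigma_2,\tau)$, so that $ns\to\infty$. Even if every proposal in $\Theta$ were accepted, the expected increase from any state would be at most $Cs^2/\sigma_2$. This is clear if $\sigma_2\le\tau$. Otherwise the increase is at most $\tau$, and it requires a proposal in $[0,\tau]$. By (F2) and (13), the actual expected increase is therefore at most

$$C/(n^2\sigma_2)+o(s^2/\sigma_2)=o(s^2/\sigma_2).$$

From a state with $a\le a_1+\eta$ and $\beta\le(1-2\varepsilon)\tau$, the steps $h\in[0,\varepsilon s]$ give an expected decrease of at least $cs^2/\sigma_2$. Together with (13), this yields

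$$\nu_\Pi(\beta\le(1-2\varepsilon)\tau)\to0.\tag{14}$$

Finally take $(\beta-(1+\varepsilon)\tau)_+$. By (F3), its expected increase is at most $C/(n^2\sigma_2)+n^{-3}\sigma_2$. This is $o(s^2/\sigma_2)$, because $s/\sigma_2\ge c/n$. From a state with $\beta\ge(1+2\varepsilon)\tau$, its expected decrease is at least $cs^2/\sigma_2$. Hence $\nu_\Pi(\beta\ge(1+2\varepsilon)\tau)\to0$.

(ii) If the lower limit is at least $2/27$, then $\tau\sim L/n$, and (i) applies because $\Delta(y)=O(\sqrt n)$. Otherwise, along a subsequence, $\tau\ge\tau':=(1+c)L/n$. Since $\tau'\Delta(y)\to0$, property (F2) holds with $\tau'$ in place of $\tau$. So does (14), whose proof used only (F1) and (F2). Taking $\varepsilon$ small excludes $n\beta/L\to1$. □

***Proof of Theorem 3.2.*** It suffices to verify (F1)–(F3) with $\tau=L/n$.

For $\beta\le2L/n$, Lemma 3.1(i) applies to the single sweep. Since $2S_1\le S_2+n$, the sweep produces $O(n)$ edges with probability $1-o(1)$. Inversion can then only increase $S_1$, so (F1) persists in this range. If $\beta\le(1-\varepsilon)L/n$, then by (6) the inversion is rejected with probability $1-o(1)$, which gives (F2).

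If $\beta\ge(1+\varepsilon)L/n$, the first factor in (6) is at least $cL$. A network with at most $M/2$ edges is always inverted, and one with at least $3M/4$ edges is inverted with probability at most $e^{-cn^2L}$. So the output has at least $M/4$ edges, except with that probability. This gives (F3) and the rest of (F1). □

***Proof of Theorem 4.1.*** (i) Choose $b\in(1,2)$ with $\gamma(b)>2/27-\varepsilon$, and $\eta>0$ with $1+4\eta<b$. Let $\mu^+$ and $\mu^{++}$ be the model conditioned on $\Omega_b$ at the parameters

$$(a^*+r_n,\ (1+\eta)L/n)\qquad\text{and}\qquad(a^*+3r_n,\ (1+4\eta)L/n).$$

Let $Z_t$ be the restricted chain for $\mu^+$, making a sweep whenever $z_t$ does. The coin tosses are independent of the sweeps, so $Z_t\sim\mu^+$. By (9), there is an event $\mathcal G$ of probability at least $1-e^{-cn^2L}$ on which $z_t\subset Z_t$ for all $t\le N$, however the indices evolve.

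Call $z$ *typical* if $S_2(z)\le(\lambda^2+\delta)n/2$. By Lemma A.2,

$$P(z_t\text{ is atypical})\le e^{-c\sqrt nL},\qquad t\le N.\tag{15}$$

A typical network has $O(n)$ edges. Hence there is a $G=Cnr_n=o(\sqrt nL)$ such that

$$|\log\psi(z|\theta)-\log\psi(z|\theta')|\le G\tag{16}$$

for typical $z$ and all $\theta,\theta'$ in $\{|a-a^*|\le r_n,\ \beta\le2L/n\}$.

*Control of the weights.* The log-weights sum to zero, and each moves by at most one per iteration. We claim that

$$P\big(\xi_{t-1}^{(J_t)}>4mG\big)\le n^{-3},\qquad t\le N.\tag{17}$$

Let $R=\lceil L^2\rceil=o(G)$. The claim is trivial for $t\le R$. For $t>R$, sort the log-weights at time $t-R$ in increasing order. Let $\mathcal I$ consist of the indices before the first gap larger than $3G$, or of all indices if there is no such gap. Up to time $t$, the log-weights in $\mathcal I$ are at most $3(m-1)G+R\le4mG$.

While the network is typical, (7) and (16) show that every proposed move into $\mathcal I$ is accepted. They also show that a move out of $\mathcal I$ is accepted with probability at most $e^{-G}$. A move into $\mathcal I$ is proposed with probability at least $c$ at each iteration. Thus

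$$P(J_t\notin\mathcal I)\le Re^{-c\sqrt nL}+(1-c)^R+Re^{-G},$$

which proves (17).

Only coordinate $J_t$ can increase at iteration $t$, and by at most $\alpha_t$. Therefore

$$\max_{i,\ t\le N}\xi_t^{(i)}\le4mG+1+\sum_{t\le N}\alpha_tI\big(\xi_{t-1}^{(J_t)}>4mG\big).$$

By (17), the sum has expectation at most $n^{-3}t_0(1+\log N)\to0$. As the log-weights sum to zero, $\max_{i,t\le N}|\xi_t^{(i)}|\le CG$ with probability tending to one.

*Atypical networks.* Let $U$ be the set in the statement, let $h=\eta L/n$, and put $U'=U+(0,h)$. For $\theta\in U'$ and every $i$,

$$\frac{\psi(z|\theta)}{\psi(z|\theta^{(i)})}\le W(z):=\exp\{2r_nS_1(z)+3\eta(L/n)S_2(z)\}.$$

The function $W$ is increasing, and tilting $\mu^+$ by $W$ gives $\mu^{++}$. By Jensen's inequality and Lemma A.2, $\log E_{\mu^+}W\le E_{\mu^{++}}\log W=O(G)$. Using Lemma A.2 again,

$$E\{W(z_t);\ z_t\text{ atypical},\ \mathcal G\}\le(E_{\mu^+}W)\,\mu^{++}(\text{atypical})\le e^{-c\sqrt nL}.$$

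Combine Markov's inequality with the bound on the log-weights. With probability tending to one, the atypical terms of (8) sum to at most $Ne^{-c\sqrt nL}$, simultaneously for all $\theta\in U'$. By (15) and (16), with probability tending to one, at least $N/2$ terms are typical, and each of them is at least $e^{-CG}$. So the typical terms make up at least half of $\hat\kappa_N$ throughout $U'$.

*Conclusion.* On this event, for every $(a,\beta)\in U$,

$$\hat\kappa_N(a,\beta+h)\le2e^{h(\lambda^2+\delta)n/2}\,\hat\kappa_N(a,\beta).$$

By $(A_1)$, it follows that $\hat\pi_N(a,\beta+h)\ge\frac12n^{\eta\delta/3}\hat\pi_N(a,\beta)$. Hence $\hat\pi_N(U)\le2n^{-\eta\delta/3}$, whereas $\pi(U|y)\to1$ by Proposition 2.1.

(ii) Now $\xi_t=0$ for all $t$. Since $H_1\le0$, equation (3) gives $\log\kappa(\theta^{(1)})=o(n^2L)$. Let $\Pi_0=\lceil\exp\{(2/27+\varepsilon/2)n^2L\}\rceil$. Apply Lemma A.3 with $F=S_1$, and Lemma 2.1(i) with $b=1$. After $\Pi_0$ sweeps, the coupled chains from $\varnothing$ and $K$ differ in $o(1)$ edges on average. So the auxiliary chains from all starting networks coalesce within $4\Pi_0$ iterations with probability at least $1/2$.

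Summing covariances shows that, for any function $W$, the average $N^{-1}\sum_tW(z_t)$ estimates $E_{\theta^{(1)}}W$ with mean square error at most $C\Pi_0\|W\|_\infty^2/N$.

Let $\eta=\varepsilon/8$ and $\Theta_\eta=\Theta\cap\{\beta\le(1+\eta)L/n\}$. For $\theta\in\Theta_\eta$, the function $W=\psi(\cdot|\theta)/\psi(\cdot|\theta^{(1)})$ is at most $e^{\eta n^2L}$. Its mean is $\kappa(\theta)/\kappa(\theta^{(1)})\ge e^{-o(n^2L)}$. The relative mean square error is thus at most $e^{-\varepsilon n^2L/5}$. Both $\log\kappa$ and $\log\hat\kappa_N$ are $O(n^3)$-Lipschitz. A union bound over a grid of mesh $n^{-4}$ gives, in probability,

$$\sup_{\theta\in\Theta_\eta}\left|\frac{\hat\kappa_N(\theta)\,\kappa(\theta^{(1)})}{N\kappa(\theta)}-1\right|\to0 .$$

Thus the Monte Carlo likelihood $N\psi(y|\theta)/\{\hat\kappa_N(\theta)\kappa(\theta^{(1)})\}$ equals $(1+o(1))f(y|\theta)$ on $\Theta_\eta$. In particular, it is at least $e^{-CnL}$ at $\beta=0$ and at most $e^{-cn^2L}$ at $\beta=(1+\eta)L/n$. Being log-concave in $\beta$, it stays below $e^{-cn^2L}$ outside $\Theta_\eta$. The same bound holds there for $f(y|\theta)$, whose integral over $\Theta$ is at least $e^{-CnL}$ by the proof of Proposition 2.1. Convergence in total variation follows. □
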